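# Alternating Least Squares Decomposes Every Rank-$r$ Tensor with $r^2$ Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating least squares (ALS) is the standard method for CP tensor decomposition, but little is known about its global behavior. Arvanitakis, Srinivas and Vijayaraghavan (NeurIPS 2025) proved that a parallel form of ALS decomposes an $n\times n\times n$ tensor of rank $r$ using $k=O(r^2)$ terms with high probability, provided that the factors are polynomially conditioned and $n$ exceeds a large power of $k$. We remove both hypotheses and determine the constant. For **every** tensor of rank at most $r$, every $n$ and every $k\ge r^2$, randomly initialized ALS finds an exact decomposition with probability one. Standard ALS needs one iteration and parallel ALS needs two. The bound $r^2$ is the exact threshold for finite termination. For order-$d$ tensors with independent factors, the threshold is $r^{d-1}$. We also improve the approximation ratio of parallel ALS under arbitrary noise. For well-conditioned factors it drops from $\mathrm{poly}(r)$ to $O(1)$ with $k=O(r^2)$, and to $1+\varepsilon$ with $k=O(r^3/\varepsilon^2)$.

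## 1 Introduction

Many non-convex problems in data analysis are solved by repeatedly optimizing one group of variables while the others stay fixed. Tensor decomposition is a central example. Given $T\in\mathbb R^{n\times n\times n}$, one looks for $X,Y,Z\in\mathbb R^{n\times k}$ that minimize

$$\big\|T-[\![X,Y,Z]\!]\big\|_F^2,\qquad [\![X,Y,Z]\!]=\sum_{i=1}^k x_i\otimes y_i\otimes z_i .$$

With two factors fixed this is a linear least squares problem, and ALS [Har70, CC70] solves the three such problems in turn. The model is *overparameterized* when $k$ exceeds the rank $r$ of $T$.

Arvanitakis, Srinivas and Vijayaraghavan [ASV25] showed that overparameterization makes ALS globally convergent. Their theorem concerns parallel updates. It assumes that the factors of $T$ have condition numbers at most $r^{c_0}$, and that $c(c_0)\,r^2\le k\le n^{\gamma_0}$ for a small constant $\gamma_0$. They suspected that the conditioning assumption could be dropped, and their experiments show a transition at exactly $k=r^2$.

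**Question.** *Do $r^2$ terms suffice for ALS on every tensor of rank $r$, in every dimension?*

We show that they do. Our results are the following.

- For every tensor of rank at most $r$ and every $k\ge r^2$, both standard and parallel ALS reach zero error almost surely (Theorem 2.1). The factors may even be linearly dependent.
- For order-$d$ tensors with independent factors, $r^{d-1}$ terms suffice. With fewer terms, ALS on a generic tensor almost surely never reaches zero error (Theorem 2.2).
- For noisy tensors with well-conditioned factors, the approximation ratio of parallel ALS does not grow with $r$, and it tends to $1$ as $k$ grows (Theorem 2.3).

The difficulty is that the pseudoinverse in an ALS update couples all $k$ columns. The analysis in [ASV25] takes $n$ large enough to make this coupling negligible. Our exact analysis uses the coupling instead. We group the columns into blocks that share a vector in one mode. A change of basis inside a block affects only the output of that block. We show that the coupling between blocks makes each output block span the whole relevant subspace, even when no slice of $T$ does. The output can then be steered to general position. Since ALS is a rational map, one successful initialization of this kind certifies almost all others.

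### 1.1 Related Work

**Overparameterized iterative methods.** The closest work is [ASV25]. We take from it the span criterion for exact fitting and, in the noisy case, the idea of treating the Gram matrix as nearly diagonal. Its authors announce an extension of their guarantees to sequential updates. Earlier, Wang et al. [WWL+20] analyzed a variant of gradient descent with $k=O(r^{7.5}\log n)$. The open problem [ASV26] asks whether $k=o(r^2)$ suffices for convergence. Zhang et al. [ZTY+26] report machine-generated candidate theorems on it for smoothed tensors, including results on constrained variants of ALS. Our lower bound concerns finite termination and does not settle that problem.

**Other analyses of ALS.** Local convergence is studied in [Usc12, HINW25], and an orthogonalized variant for incoherent factors in [SV17]. Chen, Li and Lu [CLL20] prove almost sure one-sweep convergence for the overparameterized *tensor ring* format, under full-rank conditions on the target. Their theorem is the closest precedent for the form of ours.

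**Other approximation algorithms.** Song, Woodruff and Zhong [SWZ19] use sketching to obtain a $(1+\varepsilon)$-approximation of rank $O(r^2/\varepsilon^2)$ with no conditioning assumption. Theorem 2.3 improves what is known for ALS, and does not improve on their algorithm.

## 2 Algorithm, Results, and Preliminaries

Let $T_{(j)}$ be the mode-$j$ flattening of $T$, and let $\odot$ be the Khatri–Rao product. The ALS updates are

$$X\leftarrow T_{(1)}(Y\odot Z)^{\dagger\top},\qquad Y\leftarrow T_{(2)}(X\odot Z)^{\dagger\top},\qquad Z\leftarrow T_{(3)}(X\odot Y)^{\dagger\top}.$$

An iteration of *standard ALS* performs them in this order, always using the newest factors. An iteration of *parallel ALS* (Algorithm 1 of [ASV25]) computes all three from the factors of the previous iteration. Each update produces a *model*: the tensor formed by the new factor and the two factors used to compute it. The update is *exact* if its model equals $T$. The definitions for order $d$ are analogous.

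**Theorem 2.1** (Guarantee for all tensors). *Let $T\in\mathbb R^{n\times n\times n}$ have rank at most $r$, or more generally let $T_{(1)}$ and $T_{(2)}$ have rank at most $r$. Let $k\ge r^2$. There is a nonzero polynomial of degree at most $20k^3$ in the initial factors such that, whenever it does not vanish,*

1. *parallel ALS makes an exact update within two iterations;*
2. *standard ALS has $[\![X,Y,Z]\!]=T$ after one iteration.*

*In particular, both hold with probability one for any initialization with a density.*

The degree bound gives polynomial running time in the bit model. Let $T$ be rational, and draw the initial entries independently and uniformly from $\{1,\dots,\lceil 20k^3/\delta\rceil\}$. By the Schwartz–Zippel lemma, ALS succeeds with probability at least $1-\delta$. It computes at most six pseudoinverses of rational matrices, each of which can be found exactly in polynomial time. We make no claim about fixed-precision arithmetic.

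The next theorem shows that $r^2$ cannot be lowered even by one.

**Theorem 2.2** (Exact threshold in every order). *Let $d\ge3$, $n\ge r$ and $T=[\![A_1,\dots,A_d]\!]$ with $A_j\in\mathbb R^{n\times r}$.*

1. *Suppose every $A_j$ has rank $r$ and $k\ge r^{d-1}$. From almost every initialization, standard ALS is exact after one iteration, and parallel ALS makes an exact update within two.*
2. *Suppose $k<r^{d-1}$. For $T=\sum_{l\le r}e_l^{\otimes d}$, and also for almost every $(A_1,\dots,A_d)$, the following holds. From almost every initialization, neither algorithm ever makes an exact update.*

Finally we allow arbitrary noise.

**Theorem 2.3** (Low-rank approximation). *There is an absolute constant $c$ with the following property. Let $T=S+E$ with $S=[\![A,B,C]\!]$ and $\|E\|_F\le\|S\|_F$, where $A,B,C\in\mathbb R^{n\times r}$ have rank $r$ and condition numbers at most $\kappa$. Let $\delta\in(0,1)$, $k\ge cr^2$ and $n\ge c\kappa^6k^2\delta^{-3/2}$. Run parallel ALS from independent standard Gaussian entries, and let $\widehat T$ be the model of the second $Z$-update. With probability at least $1-\delta-e^{-k/c}$,*

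$$\|T-\widehat T\|_F\le\min\left\{\kappa(C)\Big(1+\frac{c\kappa^3r}{\sqrt k}\Big),\ \ 1+\frac{c\kappa^3r^{3/2}}{\sqrt k}\right\}\|E\|_F .$$

The corresponding ratio in [ASV25] is an unspecified power of $r$, even for orthonormal factors. For those factors, Theorem 2.3 gives $1+\varepsilon$ with $k=O(r^2/\varepsilon^2)$. In general it gives $1+\varepsilon$ with $k=O(\kappa^6r^3/\varepsilon^2)$. In the excluded case $\|E\|_F>\|S\|_F$, every update has error at most $\|T\|_F\le2\|E\|_F$.

Sections 3 and 4 prove Theorem 2.1. Appendices A and B prove the other two theorems.

### 2.1 Notation and Preliminaries

We write $T(w)=\sum_jw_jT_{:,:,j}$ for a slice of $T$. An update is exact if and only if the rows of the flattening lie in the column span of the Khatri–Rao product it uses. In standard ALS the error never increases, so all updates after an exact one are exact.

If $K$ has independent columns, put $D(K)=K^{\dagger\top}=K(K^\top K)^{-1}$. Its columns form the basis of $\operatorname{Im}K$ dual to the columns of $K$. Hence

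$$D(KR)=D(K)R^{-\top}\quad\text{for invertible }R. \tag{1}$$

If $v\notin\operatorname{Im}K$ and $P$ is the orthogonal projection onto $(\operatorname{Im}K)^\perp$, the same description gives Greville's formula [Gre60]:

$$D([K,\ v])=\big[D(K)-u\,v^\top D(K),\ \ u\big],\qquad u=Pv/\|Pv\|^2. \tag{2}$$

**Fact 2.4.** *Suppose a matrix is computed from some inputs by finitely many polynomial operations and matrix inversions. If at one real or complex input all the inverses exist and the result has rank at least $\nu$, then the same holds at almost every real input.*

Indeed, the successive determinants and one $\nu\times\nu$ minor are then nonzero rational functions. We call such an input a *witness*. For example, standard basis vectors witness that almost every Khatri–Rao product has full rank.

**Fact 2.5** (Rado's theorem [Rad42], defect form). *Let $W_1,\dots,W_N$ be subspaces of a finite-dimensional space. The largest dimension spanned by vectors $v_1\in W_1,\dots,v_N\in W_N$ is $\min_{I\subseteq[N]}\big(\dim\sum_{i\in I}W_i+N-|I|\big)$.*

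## 3 Analysis of the Algorithm

Fix $t$ disjoint subsets of $[k]$, each of size $m$, and call them *blocks*. A matrix $Z$ with $k$ columns is *blocked* if its columns agree within each block. Columns outside the blocks are unconstrained. Blocked matrices form a linear space, so "almost every blocked $Z$" is meaningful. The following theorem, proved in Section 4, is the main step.

**Theorem 3.1** (Full-rank blocks). *Let $L:\mathbb R^p\otimes\mathbb R^q\to\mathbb R^\rho$ be linear and surjective, with $\rho\ge1$. Suppose that*

$$\min(\rho,q)\le t\le q,\qquad \rho\le m\le p-\lceil\rho/t\rceil,\qquad tm\le k\le pq .$$

*For almost every pair of $Y\in\mathbb R^{p\times k}$ and blocked $Z\in\mathbb R^{q\times k}$, the matrix $Y\odot Z$ has independent columns, and every block of $L\,D(Y\odot Z)$ has rank $\rho$.*

We now prove Theorem 2.1. Assume $T\neq0$. Let $\mathcal A=\operatorname{Im}T_{(1)}$ and $\mathcal B=\operatorname{Im}T_{(2)}$ have dimensions $r_1,r_2\le r$, so that $T\in\mathcal A\otimes\mathcal B\otimes\mathbb R^n$. Write $X,Y,Z$ for the initial factors and $X',Y'$ for the results of the first two updates. The columns of $X'$ lie in $\mathcal A$ and those of $Y'$ lie in $\mathcal B$. As observed in [ASV25], the $Z$-update that uses them is exact if

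$$\operatorname{Im}(X'\odot Y')=\mathcal A\otimes\mathcal B. \tag{3}$$

If $k\ge n^2$, almost every $Y\odot Z$ has rank $n^2$, and the first update is already exact. So assume $r^2\le k<n^2$. In particular $n>r$.

### 3.1 Parallel updates

Apply Theorem 3.1 to both $T_{(1)}$ and $T_{(2)}$, with $p=q=n$ and $t=m=r$. We obtain $X$, $Y$ and a common blocked $Z$ for which $Y\odot Z$ and $X\odot Z$ have independent columns, every block of $X'$ spans $\mathcal A$, and every block of $Y'$ spans $\mathcal B$.

Multiply one block of $Y$ on the right by an invertible $r\times r$ matrix $R$. Since $Z$ is constant on the block, the same block of $Y\odot Z$ is multiplied by $R$. By (1), that block of $X'$ is multiplied by $R^{-\top}$, and the other columns of $X'$ do not change. The matrix $Y'$ does not depend on $Y$.

Any two $r$-tuples spanning $\mathcal A$ differ by such a multiplication. So each block of $X'$ can be made an arbitrary spanning $r$-tuple of $\mathcal A$. Acting on $X$ does the same for $Y'$, independently. The $r^2$ pairs $(x_i',y_i')$ in the blocks can therefore be given almost any value in $(\mathcal A\times\mathcal B)^{r^2}$. Since $r^2\ge r_1r_2$, almost every value satisfies (3). This gives a witness for (3).

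### 3.2 Standard updates

Here $Y'=T_{(2)}(X'\odot Z)^{\dagger\top}$.

First suppose $k\ge r_1n$. Apply Theorem 3.1 to $T_{(1)}$ with $p=q=t=n$ and $m=\rho=r_1$. At almost every blocked point, the $n$ block vectors of $Z$ form a basis of $\mathbb R^n$ and each block of $X'$ spans $\mathcal A$. This witnesses $\operatorname{Im}(X'\odot Z)=\mathcal A\otimes\mathbb R^n$, which makes the $Y$-update exact.

Now suppose $r^2\le k<r_1n$.

**Lemma 3.2.** *For $r^2\le j\le k$ and almost all $Y,Z\in\mathbb R^{n\times j}$, the map $Y\mapsto X'=T_{(1)}D(Y\odot Z)\in\mathcal A^j$ has surjective differential.*

*Proof.* We use induction on $j$. By Fact 2.4, one witness suffices for each $j$. For $j=r^2$, use Theorem 3.1 with $t=m=r$. The blocks cover all columns, and infinitesimal changes of the matrices $R$ from Section 3.1 give every variation of $X'$.

Assume the claim for some $j<k$, and note that $j+n\le n^2$. Let $K=Y\odot Z$ and let $P$ project onto $(\operatorname{Im}K)^\perp$. For $z\in\mathbb R^n$ define

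$$R_z:\mathbb R^n\to\mathcal A,\qquad R_zy=T_{(1)}P(y\otimes z).$$

We claim that $R_z$ is onto for almost every $(Y,Z,z)$. Apply Theorem 3.1 with $j+r$ columns and $t=m=r$. Let $z$ be the vector of the first block and let $K$ consist of the other $j$ columns. The dual vectors of the first block lie in $\operatorname{Im}K+\mathbb R^n\otimes z$ and are orthogonal to $\operatorname{Im}K$. They therefore lie in $P(\mathbb R^n\otimes z)$. Their images under $T_{(1)}$ span $\mathcal A$, so this point is a witness for the claim.

Since $j+n\le n^2$, we also have $\operatorname{Im}K\cap(\mathbb R^n\otimes z)=0$ almost everywhere. Choose $(Y,Z,z)$ with both properties at which the induction hypothesis holds. As $n>r_1$, there is a nonzero $y\in\ker R_z$. Append the column $(y,z)$. By (2), the new output is

$$\big[X'-x\alpha^\top,\ x\big],\qquad x=\frac{R_zy}{\|P(y\otimes z)\|^2},\quad \alpha=D(K)^\top(y\otimes z).$$

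At our point $x=0$, so the differential is $[dX'-(dx)\alpha^\top,\ dx]$. Varying $Y$ makes $dX'$ arbitrary. Varying $y$ does not affect $dX'$, and adds to $dx$ the vector $R_z\,dy/\|P(y\otimes z)\|^2$, which is arbitrary in $\mathcal A$. So the differential is onto $\mathcal A^{j+1}$. $\square$

By the lemma, the image of $(Y,Z)\mapsto(X',Z)$ contains an open subset of $\mathcal A^k\times\mathbb R^{n\times k}$. It remains to show that for almost every point of this space, $X'\odot Z$ has independent columns and (3) holds.

Apply Theorem 3.1 to the surjection $\mathbb R^n\otimes\mathcal A\to\mathcal B$ given by $z\otimes x\mapsto T(z)^\top x$. Now $X'$ is the blocked matrix, and we take

$$p=n,\qquad q=t=r_1,\qquad m=\rho=r_2 .$$

The only hypothesis that needs checking is $n-r_2\ge\lceil r_2/r_1\rceil$. If $r_1\ge r_2$, it follows from $n>r$. Otherwise it follows from $n>k/r_1\ge r_2^2/r_1\ge r_2+r_2/r_1$.

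Thus, at almost every blocked point, the $r_1$ block vectors of $X'$ form a basis of $\mathcal A$ and each block of $Y'$ spans $\mathcal B$. Such a point satisfies (3). By Fact 2.4, so does almost every $(X',Z)$, including some point of the open set above. Its preimage is a witness for standard ALS.

### 3.3 The degree bound

In each case, success follows when one minor and at most two Gram determinants are nonzero, and we have given a witness. The minor has order at most $k$. To clear denominators, replace each inverse Gram matrix by its adjugate, which only rescales $X'$ and $Y'$.

The entries of $X'$ then have degree at most $4k-2$. For either schedule, those of $Y'$ have degree at most $(4k-1)(2k-1)$. So the minor has degree at most $8k^3$, and the Gram determinants have degrees at most $4k$ and $8k^2$. Their product has degree at most $20k^3$. This proves Theorem 2.1. $\square$

## 4 Full-Rank Blocks through Perturbation

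We prove Theorem 3.1. By Fact 2.4 and symmetry among the blocks, it suffices to find one point at which $Y\odot Z$ has independent columns and the first block of $L\,D(Y\odot Z)$ has rank $\rho$.

Define $M(z)y=L(y\otimes z)$ and put $b=\lceil\rho/t\rceil$. If $Y\odot Z$ has orthonormal columns and the first block has vector $z_1$, its output lies in $\operatorname{Im}M(z_1)$. This subspace may be too small. We will supply the missing directions by tilting the other blocks toward $z_1$.

**Step 1: distributing the missing directions.** Let $f(j)$ be the largest rank of $[M(g_1),\dots,M(g_j)]$ over $g_1,\dots,g_j\in\mathbb R^q$. This rank depends only on the span of the $g_i$, and Gaussian vectors attain the maximum almost surely. Hence a uniformly random orthonormal basis $z_1,\dots,z_q$ almost surely satisfies

$$\dim\sum_{h\in J}\operatorname{Im}M(z_h)=f(|J|)\quad\text{for all }J\subseteq[q].$$

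Fix such a basis. By submodularity of dimension, the increments of $f$ are nonincreasing nonnegative integers. Also $f(0)=0$ and $f(q)=\rho$. Since $t\ge\min(\rho,q)$, we get $f(t)=\rho$ and $f(j)\ge j\rho/t$ for $j\le t$.

Let $s=f(1)$. Apply Fact 2.5 in $\mathbb R^\rho/\operatorname{Im}M(z_1)$ to $b$ copies of each of $\operatorname{Im}M(z_2),\dots,\operatorname{Im}M(z_t)$. An index set that meets $j$ of these $t-1$ classes gives a value of at least

$$f(j+1)-s+b(t-1-j)\ge\rho-s .$$

So there are subspaces $U_2,\dots,U_t\subseteq\mathbb R^p$, of dimensions $b_h\le b$, with

$$\sum_{h=2}^t b_h=\rho-s,\qquad \operatorname{Im}M(z_1)+\sum_{h=2}^tM(z_h)U_h=\mathbb R^\rho. \tag{4}$$

Let $\mathcal K=\ker M(z_1)$. We use a classical property of an element of maximal rank in a matrix space (see [Fla62]):

$$M(z)\mathcal K\subseteq\operatorname{Im}M(z_1)\quad\text{for every }z. \tag{5}$$

To see this, let $w\in\mathcal K$ and $\theta\neq0$. The image of $M(z_1+\theta z)$ contains $M(z)w$, as well as a subspace that tends to $\operatorname{Im}M(z_1)$ as $\theta\to0$. If (5) failed, its dimension would exceed $s$ for small $\theta$.

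By (5), projecting each $U_h$ onto $\mathcal K^\perp$ preserves the spanning condition in (4). No dimension can drop, since $\rho-s$ vectors are needed. So assume $U_h\subseteq\mathcal K^\perp$.

**Step 2: choosing the blocks.** Since $\dim\mathcal K=p-s\ge\rho-s$, we can choose mutually orthogonal subspaces $W_h\subseteq\mathcal K$ of dimensions $b_h$. Take orthonormal bases $(u_{h,i})_i$ of $U_h$ and $(w_{h,i})_i$ of $W_h$.

For $2\le h\le t$, let $V_h$ be spanned by the $b_h$ vectors $u_{h,i}+w_{h,i}$ and by $m-b_h$ further orthonormal vectors, each lying in $\mathcal K\cap W_h^\perp$ or in $\mathcal K^\perp\cap U_h^\perp$. There is room for these because $0\le m-b_h\le p-2b_h$. The orthogonal projection $P_h$ onto $V_h$ satisfies

$$P_hw_{h,i}=\tfrac12(u_{h,i}+w_{h,i}),\qquad P_hw_{h',i}\in\mathcal K\quad(h'\ne h). \tag{6}$$

Let $V_1$ be an $m$-dimensional subspace containing the $\rho$-dimensional space $\mathcal K^\perp+\sum_hW_h$.

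Let block $h$ of $Y$ be an orthonormal basis of $V_h$. Give the first block of $Z$ the vector $z_1$, and give block $h\ge2$ the vector $z_h+\theta z_1$. At $\theta=0$, the resulting $tm$ product vectors extend to an orthonormal basis of $\mathbb R^p\otimes\mathbb R^q$ consisting of product vectors. Take the remaining $k-tm$ columns from this basis, independently of $\theta$.

**Step 3: expanding in $\theta$.** We have $Y\odot Z=K_0+\theta\Delta$ with $K_0^\top K_0=I$. For small $\theta$ the columns are independent, and

$$D(K_0+\theta\Delta)=K_0+\theta\big((I-K_0K_0^\top)\Delta-K_0\Delta^\top K_0\big)+O(\theta^2).$$

Column $j$ of $\Delta$ is $y_j\otimes z_1$ if $j$ lies in one of the blocks $2,\dots,t$, and is zero otherwise. So the dual vector of a column $y_i\otimes z_1$ in the first block is

$$y_i\otimes z_1-\theta\sum_{h=2}^t(P_hy_i)\otimes z_h+O(\theta^2).$$

Taking linear combinations, for every $w\in V_1$ the span of the first output block contains

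$$x_\theta(w)=M(z_1)w-\theta\sum_{h=2}^tM(z_h)P_hw+O(\theta^2).$$

As $w$ runs through a basis of $\mathcal K^\perp$, these vectors tend to a basis of $\operatorname{Im}M(z_1)$. By (5) and (6), the vector $\theta^{-1}x_\theta(w_{h,i})$ has a limit congruent to $-\frac12M(z_h)u_{h,i}$ modulo $\operatorname{Im}M(z_1)$. By (4), these $\rho$ limits together form a basis of $\mathbb R^\rho$. Hence the first block has rank $\rho$ for all small $\theta\ne0$. $\square$

## 5 Conclusion

In exact arithmetic, $r^2$ terms suffice for unmodified ALS to decompose any third-order tensor of rank $r$, and no smaller number guarantees finite termination. Conditioning and dimension enter only our noisy guarantee. We do not know whether that guarantee extends to standard updates, or whether $O(r^2)$ terms give ratio $1+\varepsilon$ for every fixed $\kappa$ and $\varepsilon$.

## A The Threshold in Every Order

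We prove Theorem 2.2. Some of our witnesses are complex, and transposes never include conjugation. Write $\mathcal A_j=\operatorname{Im}A_j$.

We use the classical Fourier decomposition of cyclic convolution. Let $\omega=e^{2\pi\mathrm i/r}$ and $f_a=r^{-1/2}\sum_{l=1}^r\omega^{al}e_l$ for $a\in\mathbb Z_r$. Then $f_a^\top f_b$ is $1$ if $a+b=0$ and is $0$ otherwise. With $H=\{s\in\mathbb Z_r^d:\sum_js_j=0\}$,

$$\sum_{s\in H}f_{s_1}\otimes\dots\otimes f_{s_d}=r^{d/2-1}\sum_{l=1}^re_l^{\otimes d}. \tag{7}$$

Deleting any one coordinate is a bijection from $H$ to $\mathbb Z_r^{d-1}$.

**Part 1, parallel updates.** If $k\ge n^{d-1}$, the first update is almost surely exact, so assume $k<n^{d-1}$. By (7), $T=[\![A_1F_1,\dots,A_dF_d]\!]$ for matrices $F_j\in\mathbb C^{r\times r^{d-1}}$ such that each $\Phi_j=\bigodot_{i\ne j}F_i$ is invertible. At these factors, the Gram matrix of update $j$ is $\Phi_j^\top\big(\bigotimes_{i\ne j}A_i^\top A_i\big)\Phi_j$, which is invertible.

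Append $k-r^{d-1}$ columns to each factor. For a single $j$, the Gram matrix stays invertible if we append real orthonormal product vectors orthogonal to $\bigotimes_{i\ne j}\mathcal A_i$. So a generic choice keeps all $d$ Gram matrices invertible.

Let $K_j$ be the enlarged Khatri–Rao product. Then $T_{(j)}=[A_jF_j,\ 0]K_j^\top$, so update $j$ returns $[A_jF_j,\ 0]$. The Khatri–Rao product of the first $d-1$ outputs has rank $r^{d-1}$. By Fact 2.4, this holds almost everywhere. That product then spans $\bigotimes_{j<d}\mathcal A_j$, and update $d$ of the second iteration is exact.

**Part 1, standard updates.** Initialize with a density that is everywhere positive. The input to update $j$ consists of factors in $\mathcal A_i^k$ for $i<j$ and in $\mathbb R^{n\times k}$ for $i>j$. Its Khatri–Rao columns lie in a space of dimension $q_j=r^{j-1}n^{d-j}$ that contains the rows of $T_{(j)}$. If this input has a density and $k\ge q_j$, the update is almost surely exact.

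Since $k\ge q_d$, it suffices to show that when $k<q_j$, a density for the input to update $j$ yields a density for the input to update $j+1$. This follows if the map $X_{j+1}\mapsto X_j'\in\mathcal A_j^k$ has surjective differential for almost every input. We give a witness.

In each of the other $d-2$ input spaces, choose an orthonormal basis with no vector orthogonal to a column of the corresponding $A_i$. Assign the $k$ columns to the resulting $q_j/n$ product vectors $z$, at most $n$ to each. Let $Y_z$ consist of the columns of $X_{j+1}$ assigned to $z$, and choose them independent. Different groups are orthogonal, so the output for group $z$ is

$$A_j\Lambda_zA_{j+1}^\top D(Y_z),$$

where $\Lambda_z$ is diagonal and invertible. The matrix $A_j\Lambda_zA_{j+1}^\top$ maps onto $\mathcal A_j$, and $D$ is a smooth involution. So the differential is surjective.

**Part 2.** Negation acts on $H$ with orbits of size one or two, and it fixes $0$. Hence there is a set $\Omega=-\Omega\subsetneq H$ of size $k$. Take $T$ to be the left side of (7), and let $X_j$ have columns $f_{s_j}$ for $s\in\Omega$.

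For every $j$, the Gram matrix $K_j^\top K_j$ is the permutation matrix of $s\mapsto-s$, and column $s$ of $T_{(j)}K_j$ is $f_{-s_j}$. Therefore $T_{(j)}K_j(K_j^\top K_j)^{-1}=X_j$. This point is fixed by every update, and all its Gram matrices are invertible. Its residual is the sum of the terms of (7) indexed by $H\setminus\Omega$, which is nonzero. Rescaling $T$ and $X_1$ gives such a point for $\sum_le_l^{\otimes d}$.

For any fixed number of updates, under either schedule, this point witnesses that the residual is nonzero. Apply Fact 2.4, either with $T$ fixed or with $A_1,\dots,A_d$ as additional inputs. A countable union of null sets is null, and Fubini's theorem completes the proof. $\square$

## B Robust Analysis

We prove Theorem 2.3. The case $E=0$ is covered by Section 3.1, so assume $E\ne0$. The symbol $\lesssim$ hides absolute constants. Put

$$\tau=\|S\|_F,\qquad\eta=\|E\|_F,\qquad\gamma=\sigma_r(C),\qquad\sigma=\sigma_r(A)\sigma_r(B)\gamma,\qquad\lambda=c_1\tau^2\eta^2/k .$$

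Here $c_1$ is a large absolute constant, and the constant $c$ of the theorem is chosen after it. We have

$$\tau\le\|A\|\|B\|\|C\|_F\le\sqrt r\,\kappa^3\sigma,\qquad\text{so}\qquad \sqrt\lambda/\sigma\lesssim\kappa^3\eta\sqrt{r/k}. \tag{8}$$

Let $P_A,P_B,P_C$ be the orthogonal projections onto the column spans of $A,B,C$. For independent standard Gaussian vectors $x,y,z$ and a matrix $N\in\mathbb R^{n\times n}$, define

$$\xi=\big(T(z)y\big)\big(T(z)^\top x\big)^\top,\qquad Q(N)=\mathbb E\langle N,\xi\rangle^2=\mathbb E\|T(z)^\top N\,T(z)^\top\|_F^2 .$$

We first show that $Q$ is small on every direction that the first iteration misses. We then show that such directions carry little of $T$.

### B.1 Directions missed by the first iteration

**Lemma B.1.** *With probability at least $1-\delta-e^{-k/c}$, every $N$ orthogonal to all the matrices $x_i'y_i'^\top$ satisfies $Q(N)\le\lambda\|N\|_F^2$.*

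*Proof.* We use Gaussian hypercontractivity [Jan97]: a scalar or vector-valued polynomial of degree at most $j$ satisfies $\|f\|_{L^4}\le3^{j/2}\|f\|_{L^2}$.

*Second moments.* Define $\xi_S$ like $\xi$, with $S$ in place of $T$. Since $\|T\|_F\le2\tau$, Hölder's inequality and hypercontractivity give

$$\mathbb E\|\xi-\xi_S\|_F^2\le(27\tau\eta)^2. \tag{9}$$

With $\Lambda=\operatorname{diag}(C^\top z)$, we have $S(z)^\top NS(z)^\top=B\Lambda(A^\top NB)\Lambda A^\top$ and $\mathbb E\Lambda_{ll}^2\Lambda_{mm}^2\ge\gamma^4$. Thus $\mathbb E\langle N,\xi_S\rangle^2\ge\sigma^4\|P_ANP_B\|_F^2$. By (9),

$$\sigma^2\|P_ANP_B\|_F\le\sqrt{Q(N)}+27\tau\eta\|N\|_F. \tag{10}$$

Let $\Sigma$ be the second moment operator of $\xi$. Since $\xi_S$ lies in a fixed space of dimension $r^2$, (9) bounds the sum of the eigenvalues of $\Sigma$ beyond the first $r^2$. Therefore

$$\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}\le r^2+(27\tau\eta)^2/\lambda\le730k/c_1 .$$

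*A uniform lower bound.* We use the small-ball method of [KM15]. The initial columns $(x_i,y_i,z_i)$ define independent copies $\xi_i$ of $\xi$. Let $\phi(t)=\min(|t|,1)$ and $\mathcal C=\{N:Q(N)=1,\ \lambda\|N\|_F^2\le1\}$. By hypercontractivity and the Paley–Zygmund inequality, $\mathbb E\phi(\langle N,\xi\rangle)\ge p_0$ on $\mathcal C$, for an absolute constant $p_0>0$.

Every $N\in\mathcal C$ satisfies $\langle N,(\Sigma+\lambda I)N\rangle\le2$. Symmetrization and contraction [BLM13], with independent random signs $\epsilon_i$, give

$$\mathbb E\sup_{N\in\mathcal C}\Big(\mathbb E\phi(\langle N,\xi\rangle)-\frac1k\sum_i\phi(\langle N,\xi_i\rangle)\Big)\le\frac{2\sqrt2}{k}\,\mathbb E\Big\|(\Sigma+\lambda I)^{-1/2}\sum_i\epsilon_i\xi_i\Big\|_F\le2\sqrt{\frac{1460}{c_1}} .$$

Choose $c_1$ so that this is at most $p_0/4$. By the bounded differences inequality and homogeneity, with probability at least $1-e^{-kp_0^2/8}$,

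$$\frac1k\sum_i|\langle N,\xi_i\rangle|\ge\frac{p_0}2\sqrt{Q(N)}\qquad\text{whenever }Q(N)\ge\lambda\|N\|_F^2. \tag{11}$$

*The Gram matrices.* Let $U=T_{(1)}(Y\odot Z)$ and $V=T_{(2)}(X\odot Z)$, so that $\xi_i=u_iv_i^\top$. By Chebyshev's inequality, all $3k$ initial columns have squared norm at least $n/2$, except with probability $24k/n$. The diagonal entries of both Gram matrices are then at least $n^2/4$. The off-diagonal part of each has expected squared Frobenius norm at most $k^2n^2$.

Markov's inequality and the Neumann series now give the following with probability at least $1-\delta$. Up to nonzero column scalings, $X'=U(I+F_1)$ and $Y'=V(I+F_2)$, where $\|F_j\|_F\le1$ and

$$\|F_j\|_F\lesssim\frac{k}{n\sqrt\delta},\qquad \|U\|_F,\ \|V\|_F\lesssim\tau\sqrt{k/\delta},\qquad\|(I-P_A)U\|_F,\ \|(I-P_B)V\|_F\lesssim\eta\sqrt{k/\delta}.$$

Let $N$ be orthogonal to all $x_i'y_i'^\top$, and put $W=U^\top NV$. The diagonal of $(I+F_1)^\top W(I+F_2)$ vanishes. By Cauchy–Schwarz, $\sum_i|W_{ii}|\le3\max_j\|F_j\|_F\|W\|_F$. Splitting $N=P_ANP_B+(I-P_A)N+P_AN(I-P_B)$, we get

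$$\frac1k\sum_i|\langle N,\xi_i\rangle|\lesssim\frac{k}{n\delta^{3/2}}\Big(\tau^2\|P_ANP_B\|_F+\tau\eta\|N\|_F\Big). \tag{12}$$

Suppose $Q(N)>\lambda\|N\|_F^2$. Then $\tau\eta\|N\|_F\le\sqrt{kQ(N)}$. By (8) and (10), $\tau^2\|P_ANP_B\|_F\lesssim r\kappa^6\sqrt{kQ(N)}$. Since $r\le\sqrt k$, the right side of (12) is

$$\lesssim\frac{\kappa^6k^2}{n\delta^{3/2}}\sqrt{Q(N)}\le\frac1c\sqrt{Q(N)}.$$

For large $c$ this contradicts (11). $\square$

### B.2 Two deterministic and moment estimates

**Lemma B.2.** *For all $M,M_0,N\in\mathbb R^{n\times n}$,*

$$\langle N,M\rangle\le\|N\|_F\|M-M_0\|_F+2\|M_0^\dagger\|_F\,\|M^\top NM^\top\|_F .$$

*Proof.* Let $M=\sum_is_ip_iq_i^\top$ be a singular value decomposition, and let $t_i$ be the singular values of $M_0$, both in decreasing order. Let $J=\{i:t_i>0,\ s_i\ge t_i/2\}$.

For $i\notin J$ we have $s_i\le|s_i-t_i|$. Mirsky's inequality [Mir60] states that $\sum_i(s_i-t_i)^2\le\|M-M_0\|_F^2$. So the terms outside $J$ contribute at most $\|N\|_F\|M-M_0\|_F$.

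For $i\in J$ we have $\langle N,s_ip_iq_i^\top\rangle=s_i^{-1}q_i^\top(M^\top NM^\top)p_i$ and $s_i^{-1}\le2t_i^{-1}$. Sum over $J$ and apply Cauchy–Schwarz. $\square$

**Lemma B.3.** *Let $\zeta\in\mathbb R^r$ have independent mean-zero coordinates with sixth moments $O(1)$. Let $\Psi$ be a symmetric $j$-linear map from $\mathbb R^r$ to a Euclidean space, with $j\le3$. Then $\mathbb E\|\Psi(\zeta,\dots,\zeta)\|^2\lesssim r^{\lfloor j/2\rfloor}\|\Psi\|_F^2$.*

*Proof.* Distinct squarefree monomials are orthogonal, so together they contribute $O(\|\Psi\|_F^2)$. For $j\ge2$, group the other monomials by their repeated index $i$. Group $i$ is $\zeta_i^2\Psi_{ii}$ if $j=2$, and $\zeta_i^3\Psi_{iii}+3\zeta_i^2\sum_{l\ne i}\zeta_l\Psi_{iil}$ if $j=3$. The second moments of the groups sum to $O(\|\Psi\|_F^2)$. Apply Cauchy–Schwarz over the $r$ groups. $\square$

### B.3 Proof of Theorem 2.3

Fix an initialization for which the conclusion of Lemma B.1 holds, and let $R=T-\widehat T$. The slice $R(w)$ is the projection of $T(w)$ onto the orthogonal complement of the matrices $x_i'y_i'^\top$. Lemma B.2 gives

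$$\|R(w)\|_F^2\le\|R(w)\|_F\|E(w)\|_F+2\|S(w)^\dagger\|_F\|\Phi(w)\|_F,\qquad\Phi(w)=T(w)^\top R(w)T(w)^\top. \tag{13}$$

For any orthonormal basis $(v_a)$ of $\mathbb R^n$, put $H_{ab}(N)=\frac12\big(T(v_a)^\top NT(v_b)^\top+T(v_b)^\top NT(v_a)^\top\big)$. The variance formula for Gaussian quadratic forms gives

$$Q(N)=\Big\|\sum_aH_{aa}(N)\Big\|_F^2+2\sum_{a,b}\|H_{ab}(N)\|_F^2. \tag{14}$$

Let $\alpha$ and $\eta_1$ be the Frobenius norms of the maps $w\mapsto R(w)$ and $w\mapsto E(w)$ restricted to $\operatorname{Im}C$. For $w\perp\operatorname{Im}C$ we have $T(w)=E(w)$. Hence

$$\|R\|_F^2\le\alpha^2+(\eta^2-\eta_1^2). \tag{15}$$

**The first bound.** Taking $v_1=w/\|w\|$ in (14) and using Lemma B.1 gives $\|\Phi(w)\|_F\le\sqrt{\lambda/2}\,\|w\|^2\|R(w)\|_F$.

Let $w_1,\dots,w_r$ be the columns of $C^{\dagger\top}$. Then $\|w_l\|\le1/\gamma$ and $S(w_l)=a_lb_l^\top$, so $\|S(w_l)^\dagger\|_F\le\gamma/\sigma$. Now (13) yields

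$$\|R(w_l)\|_F\le\|E(w_l)\|_F+\frac{\sqrt{2\lambda}}{\gamma\sigma}.$$

Since $P_C=C^{\dagger\top}C^\top$ and $\sum_l\|E(w_l)\|_F^2\le\eta_1^2/\gamma^2$,

$$\alpha\le\|C\|\Big(\sum_l\|R(w_l)\|_F^2\Big)^{1/2}\le\kappa(C)\big(\eta_1+\sqrt{2\lambda r}/\sigma\big).$$

With (8) and (15), this is the first bound.

**The second bound.** To avoid the factor $\kappa(C)$, we average (13) over a random $w$ that is isotropic on $\operatorname{Im}C$ and keeps every coordinate of $C^\top w$ away from zero.

Let $h\in\mathbb R^r$ be standard Gaussian and put $g=(C^\top C-\gamma^2I)^{1/2}h$. Given $h$, choose $\zeta_1,\dots,\zeta_r$ independently as follows.

- If $|g_l|\notin(\gamma/2,3\gamma/2)$, let $\zeta_l$ be a uniform sign.
- Otherwise let $\zeta_l=4\operatorname{sign}(g_l)$ with probability $1/17$, and $\zeta_l=-\operatorname{sign}(g_l)/4$ with probability $16/17$.

In both cases $\zeta_l$ has conditional mean $0$ and variance $1$, and $|g_l+\gamma\zeta_l|\ge\gamma/4$. Put $w=C^{\dagger\top}(g+\gamma\zeta)$. Then $\mathbb E\,ww^\top=P_C$. Also $S(w)=A\operatorname{diag}(g+\gamma\zeta)B^\top$, so $\|S(w)^\dagger\|_F\le4\sqrt r/\sigma$. Averaging (13) gives

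$$\alpha^2\le\alpha\eta_1+\frac{8\sqrt r}{\sigma}\big(\mathbb E\|\Phi(w)\|_F^2\big)^{1/2}. \tag{16}$$

On $\operatorname{Im}C$, write $\Phi(w)=\Psi(w,w,w)$ with $\Psi$ symmetric. Choose the basis in (14) so that $v_1,\dots,v_r$ span $\operatorname{Im}C$. Symmetrization does not increase the Frobenius norm, so (14) and Lemma B.1 give

$$\|\Psi\|_F^2\le\sum_{a,b,l\le r}\|H_{ab}(R(v_l))\|_F^2\le\lambda\alpha^2/2 .$$

We have $w=J_1h+J_2\zeta$ for fixed matrices $J_1,J_2$ of operator norm at most $1$. Expand $\Psi(w,w,w)$. To a term with $j$ copies of $\zeta$, apply Lemma B.3 first in $\zeta$, conditionally on $h$, and then in $h$. Since $\lfloor j/2\rfloor+\lfloor(3-j)/2\rfloor=1$, we obtain $\mathbb E\|\Phi(w)\|_F^2\lesssim r\lambda\alpha^2$.

By (16), $\alpha\le\eta_1+O(r\sqrt\lambda/\sigma)$. With (8) and (15), this is the second bound. $\square$
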